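\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\title{Finding the Fairest Draws for Incomplete Round Robin Tournaments: a Complexity Dichotomy and a Sharp Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In an incomplete round robin tournament, each of $n$ teams meets $k$ opponents. The bandwidth of a draw is the largest difference between two teams in average opponent strength. We classify the complexity of minimizing it, for any number of pots, with or without requiring a connected draw. Let $r=\min\{k,n-k\}$ if all matches are allowed, and $r=\min\{k,n/2-k\}$ if two associations play each other. The problem is solvable in polynomial time for $r\le2$. Along any efficiently constructible family of formats with $r\ge3$, even deciding whether bandwidth $0$ is attainable is NP-complete. When all matches are allowed and the pots are strength-based, we also determine the worst-case minimum bandwidth exactly, and give an additive approximation scheme.
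\end{abstract}

\section{Introduction}\label{sec:intro}
A round robin tournament treats its participants equally, since everyone meets everyone else. It also takes many matches. An \emph{incomplete round robin} (iRR) saves matches by giving each of the $n$ teams only $k$ opponents. The league phase of the UEFA Champions League is an iRR with $n=36$ and $k=8$, and the Volleyball Nations League is one with $n=18$ and $k=12$. As the second example shows, $k$ need not be small relative to $n$.

The price of this format is that some teams get a harder programme than others. \citet{WS} measure this by the \emph{bandwidth} of the draw, which is the largest difference between two teams in the average strength of their opponents. They call a draw \emph{fair} if its bandwidth is $0$. Their main result is that the existence of a fair draw can be decided in polynomial time for $k=2$, and is NP-complete for each fixed $k\ge3$. They show this for $p\in\{1,k\}$ pots and $c\in\{2,n\}$ associations, where teams of the same association cannot meet.

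This leaves several questions. A fair draw often does not exist, and an organizer then needs a draw of minimum bandwidth. Can it be found efficiently for $k=2$? What happens when $k$ grows with $n$, or when the draw has to be connected? And how large can the minimum bandwidth be?

We answer these questions. Put $r=\min\{k,n-k\}$ if $c=n$, and $r=\min\{k,n/2-k\}$ if $c=2$. Our main result is the following dichotomy, which holds for $c\in\{2,n\}$ and every number of pots.
\begin{itemize}
\item For $r\le2$, a draw of minimum bandwidth can be found in polynomial time, and so can a best connected draw. Without the connectivity requirement, it suffices to compare at most three draws that depend only on the ranking of the teams.
\item For $r\ge3$, it is NP-hard to distinguish instances with a connected fair draw from instances with no fair draw at all. The reduction works for every sufficiently large $n$ and all $k$ and $p$ for which draws exist. In particular, it covers $k=3$, $k=2n/3$ and $k=n-3$ when $c=n$.
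\end{itemize}
Table~\ref{tab:overview} compares this with what was known.

\begin{table}[h]
\centering
\caption{Complexity for given strengths and $c\in\{2,n\}$.}\label{tab:overview}
\smallskip
\begin{tabular}{lll}
\toprule
 & \citet{WS} & This paper (every $p$)\\
\midrule
Fair draw & P for $k=2$ & P for $r\le2$\\
 & NP-complete for fixed $k\ge3$, $p\in\{1,k\}$ & NP-complete for $r\ge3$\\[1ex]
Connected fair draw & P for $k=2$, $p=1$, $c=n$ & P for $r\le2$\\
 & & NP-complete for $r\ge3$\\[1ex]
Minimum bandwidth & integer program & P for $r\le2$, also if connected\\
 & & NP-hard for $r\ge3$\\
\bottomrule
\end{tabular}
\end{table}

We complement the hardness with positive results for $c=n$ that hold for every $k$. Let $\Delta$ be the difference in strength between the strongest and the weakest team.
\begin{itemize}
\item With strength-based pots, the worst-case minimum bandwidth is exactly $2\Delta/k$ if $n$ and $k$ contain the same number of factors $2$, and exactly $\Delta/k$ otherwise.
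\item The minimum bandwidth can be computed in polynomial time if the numbers of pots and of distinct strengths are bounded. With strength-based pots and arbitrary strengths, it can be approximated within an additive $\varepsilon\Delta$ for each fixed $\varepsilon>0$.
\end{itemize}

Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:two} contains the algorithms for $r\le2$, and Section~\ref{sec:three} the reductions for $r\ge3$. The results for general $k$ are in Section~\ref{sec:computing}, and Section~\ref{sec:conclusion} concludes.

\subsection{Literature}
When the strengths are $1,\dots,n$, fair draws are regular distance magic graphs; see \citet{FKK}. For arbitrary strengths, the closest work is that of \citet{WS}, whose model we use. We borrow two of their ideas. For $k=2$, they view the opponent sets as a perfect $2$-matching whose even cycles must be paired. For $k=3$, they reduce from Numerical 3-Dimensional Matching by forcing the opponent sets of certain teams to be disjoint. They also prove a hardness result for connected draws, but it concerns an arbitrary list of allowed opponent sets instead of strengths.

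\citet{GZ} study the problem in which the graph of matches is given and the strengths are to be placed on its vertices. That problem is NP-hard for disjoint unions of copies of $K_{3,3}$, and for $6$-regular graphs with three distinct strengths. Other objectives for iRRs are studied by \citet{DVG} and \citet{CC}.

Several of our tools come from elsewhere. The cycle that we call the pendulum is the tour of \citet{Supnick}; see \citet{BS} for special cases of the bottleneck travelling salesman problem. \citet{Cibej} construct graphs of bounded degree with prescribed sums of neighbor degrees. Like them, we split a graph into degree sequence problems and merge components by exchanging edges. The evenly spread sets in Section~\ref{sec:bound} are versions of the maximally even sets of \citet{CD}. The parity argument in Section~\ref{sec:approx} adapts one of \citet{ES}.

\section{Problem Description}\label{sec:problem}
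Let $T$ be a set of $n$ teams, where team $v$ has integer strength $s_v$. The teams are divided into $p$ pots of size $n/p$, and into $c$ associations. Throughout, $c=n$ or $c=2$, and $k$ is a positive multiple of $p$. The \emph{base case} is $c=n$, $p=1$.

\begin{definition}
A \emph{draw} is a simple graph $H$ on $T$ in which every team has $k/p$ neighbors (its \emph{opponents}) in each pot, and none in its own association. Let $w(v)$ be the total strength of the opponents of $v$. The \emph{bandwidth} of $H$ is $(\max_v w(v)-\min_v w(v))/k$, and $H$ is \emph{fair} if this is $0$.
\end{definition}

We consider the following two problems, as well as their \emph{connected versions}, in which $H$ must be connected.
\begin{description}
\item[\textsc{Bandwidth-iRR}:] find a draw of minimum bandwidth.
\item[\textsc{Decision-iRR}:] decide whether there is a fair draw.
\end{description}

We call $(n,k,p,c)$ the \emph{format}. For $c=n$, it is \emph{admissible} if $k<n$ and $(n/p)(k/p)$ is even. This is necessary for a draw to exist, since each pot induces a $(k/p)$-regular graph. It is also sufficient. Take a $(k/p)$-regular graph on $n/p$ vertices, replace every vertex by $p$ teams, one from each pot, and replace every edge by $K_{p,p}$. We call the result a \emph{blow-up}. For $k\ge2$ we can take it to have no bridge: if $p\ge2$, every edge is on a $4$-cycle, and if $p=1$, we use a circulant graph that contains a Hamiltonian cycle.

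For $c=2$, each pot induces a regular bipartite graph, so we assume that each pot is split evenly between the associations. The format is then \emph{admissible} if $k\le n/2$. We consider only admissible formats, and write
\[
N=\begin{cases}n&\text{if }c=n,\\ n/2&\text{if }c=2,\end{cases}\qquad\qquad r=\min\{k,N-k\}.
\]
Note that $p$ divides $r$.

The pots are \emph{strength-based} if they are consecutive blocks in some ordering of the teams by strength. Adding a constant to all strengths in one pot changes no bandwidth. Hence we may use negative strengths in reductions, and our hardness results still hold for positive strengths and strength-based pots.

\section{The complexity of \textsc{Bandwidth-iRR} with two opponents}\label{sec:two}
In this section $k=2$, except in Corollary~\ref{cor:easy}, which covers all formats with $r\le2$. Section~\ref{sec:base} treats the base case, Section~\ref{sec:ext} adds pots and associations, and Section~\ref{sec:conn} deals with connected draws.

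\subsection{The base case}\label{sec:base}
\begin{definition}[Pair graph]
The \emph{pair graph} of a draw is the $2$-regular multigraph on $T$ that has, for each team, an edge between its two opponents. An edge $uv$ \emph{fits} an interval $[L,U]$ if $L\le s_u+s_v\le U$. A multigraph fits the interval if all its edges do.
\end{definition}

We thus look for a shortest interval that some pair graph fits. We regard a double edge as a cycle of length $2$.

\begin{observation}\label{obs:pair}
An odd cycle of a draw gives one cycle of the pair graph on the same teams. A cycle of length $2\ell$ gives two disjoint cycles of length $\ell$. Every odd cycle, and every two disjoint cycles of equal length, arise in this way.
\end{observation}

For the last claim, given an odd cycle $v_0,\dots,v_{\ell-1}$, let $v_i$ play $v_{i\pm(\ell+1)/2}$, with indices modulo $\ell$. Given two cycles of equal length, interleave them.

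We repeatedly use the following \emph{counting principle} for regular multigraphs of positive degree. If all neighbors of a set $I$ lie in a set $J$, then $|J|\ge|I|$. If moreover $|J|=|I|$, then all neighbors of $J$ lie in $I$.

\begin{lemma}\label{lem:cut}
Let $Q$ be a loopless regular multigraph of degree $1$ or $2$ on teams $1,\dots,h$, where $s_1\le\dots\le s_h$. Suppose that $Q$ fits $[L,U]$, and let $i<j$.
\begin{enumerate}[(a)]
\item If $i+j=h+1$, then $ij$ fits.
\item If $i+j\in\{h,h+2\}$ and $ij$ does not fit, then $Q$ is disconnected, and at most $j-i$ teams lie on odd cycles of $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $s_i+s_j>U$, then all neighbors of $I=\{j,\dots,h\}$ lie in $J=\{1,\dots,i-1\}$, so $i+j\ge h+2$. Negating the strengths and reversing their order shows that $s_i+s_j<L$ implies $i+j\le h$. This proves (a).

For (b), we may assume by the same symmetry that $i+j=h+2$. Then $s_i+s_j>U$ and $|I|=|J|\ge1$. So $I\cup J$ is a union of bipartite components, and it omits exactly the $j-i$ teams $i,\dots,j-1$.
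\end{proof}

\begin{definition}[Pendulum]
Take $h\ge3$ teams, numbered $1,\dots,h$ by strength. Their \emph{pendulum} has the edges $ij$ with $i\ne j$ and $i+j\in\{h,h+2\}$, the edge $\{1,h\}$, and, if $h$ is even, the edge $\{h/2,h/2+1\}$.
\end{definition}

The pendulum is a Hamiltonian cycle. Indeed, it is $2$-regular, teams $i$ and $i+2$ are adjacent or have the common neighbor $h-i$, and some edge joins an odd and an even number.

Number all teams by strength. Let $o=0,5,6,3$ for $n\equiv0,1,2,3\pmod4$, respectively, and call the $o$ teams in the middle of the ranking \emph{central}. A \emph{candidate} is a multigraph that joins every non-central team $i$ to $n+1-i$ by a double edge, and has the following edges on the central teams:
\begin{itemize}
\item for odd $n$, their pendulum;
\item for $n\equiv2\pmod4$, two triangles. With the central teams renumbered $1,\dots,6$, these are $\{1,4,5\},\{2,3,6\}$, or $\{1,2,6\},\{3,4,5\}$, or $\{1,5,6\},\{2,3,4\}$.
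\end{itemize}
The number $(n-o)/2$ of double edges is even. By Observation~\ref{obs:pair}, every candidate is therefore the pair graph of a draw.

\begin{theorem}\label{thm:base}
In the base case with $k=2$, one of the at most three candidates is the pair graph of a draw of minimum bandwidth. Hence \textsc{Bandwidth-iRR} can be solved with $O(n\log n)$ operations.
\end{theorem}
\begin{proof}
Let $Q$ be a pair graph that fits $[L,U]$. We show that a candidate fits as well. The double edges fit by Lemma~\ref{lem:cut}(a).

By Observation~\ref{obs:pair}, the even cycles of $Q$ come in pairs of equal length, so the number of teams on them is a multiple of $4$. The number of teams on odd cycles is thus congruent to $n$ modulo $4$. It is neither $1$ nor $2$, so it is at least $o$. By Lemma~\ref{lem:cut}, every edge $ij$ between central teams with $i+j\in\{n,n+1,n+2\}$ fits. This finishes the proof unless $n\equiv2\pmod4$.

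In that case $Q$ has at least two odd cycles. Let $g_1\le\dots\le g_6$ be the central strengths. We have just seen that $g_1+g_5$, $g_2+g_6$ and $g_3+g_4$ lie in $[L,U]$. Further, $g_4+g_5\le U$. Otherwise the stronger half of the teams would be independent in $Q$, and $Q$ would be bipartite by the counting principle. Symmetrically, $g_2+g_3\ge L$. So the first candidate fits, unless $g_3+g_6>U$ or $g_1+g_4<L$.

Suppose that $g_3+g_6>U$. Let $I$ consist of the sixth central team and all teams after it. Let $J$ consist of the second central team and all teams before it. Then $|J|=|I|+1$, and all neighbors of $I$ lie in $J$. Each cycle of $Q$ therefore has at least as many teams in $J$ as in $I$. If these numbers are equal and positive, the cycle alternates between $I$ and $J$ and is even. Hence at most one odd cycle meets $I\cup J$.

Some odd cycle thus avoids $I\cup J$, and it must be the triangle on the three remaining teams. A second odd cycle then lies inside $I\cup J$, and it has an edge inside $J$. This gives $g_1+g_2\ge L$, so the second candidate fits. If $g_1+g_4<L$, then the third candidate fits by symmetry.
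\end{proof}

Taking $L=U$, we see that a fair draw exists precisely when $s_i+s_{n+1-i}$ does not depend on $i$ and all central teams are equally strong. This recovers Theorem~6 of \citet{WS}.\footnote{When exactly three teams have average strength, the parity condition in the statement of that theorem is the opposite of the one in cases (vi) and (vii) of its proof. Our criterion agrees with the proof.}

\subsection{The extended case}\label{sec:ext}
For $p=2$, the pot condition says exactly that every edge of the pair graph joins the two pots. For $c=2$, every edge of the pair graph lies within an association.

\begin{lemma}\label{lem:bip}
Let $Q$ be a regular bipartite multigraph of positive degree that fits $[L,U]$. Let its sides be $a_1,\dots,a_h$, in nondecreasing order of strength, and $b_1,\dots,b_h$, in nonincreasing order. Then every edge $a_ib_i$ fits. If $a_{i+1}b_i$ or $a_ib_{i+1}$ does not fit, then $\{a_1,\dots,a_i,b_1,\dots,b_i\}$ is a union of components of $Q$.
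\end{lemma}
\begin{proof}
If $s_{a_i}+s_{b_j}>U$, then all neighbors of $\{a_i,\dots,a_h\}$ lie in $\{b_{j+1},\dots,b_h\}$. So $i\ge j+1$, and in case of equality these two sets together form a union of components. If $s_{a_i}+s_{b_j}<L$, then all neighbors of $\{a_1,\dots,a_i\}$ lie in $\{b_1,\dots,b_{j-1}\}$. So $j\ge i+1$, with the same conclusion in case of equality.
\end{proof}

\begin{theorem}\label{thm:ext}
If $k=2$, and $c=2$ or $p=2$, then \textsc{Bandwidth-iRR} can be solved with $O(n\log n)$ operations. For $c=2$, the resulting draw minimizes the largest and maximizes the smallest value of $w$ within each association.
\end{theorem}
\begin{proof}
Let $c=n$ and $p=2$. By Lemma~\ref{lem:bip}, the double edges $a_ib_i$ between the pots fit every interval that some pair graph fits. Their number $n/2$ is even by admissibility, so they form the pair graph of a draw.

Let $c=2$. On each association we give a multigraph that fits every interval fitted by the restriction of some pair graph to that association. For $p=2$, take the double edges of Lemma~\ref{lem:bip}. For $p=1$ and even $N$, take the double edges $\{i,N+1-i\}$ of Lemma~\ref{lem:cut}(a). For $p=1$ and odd $N$, every restriction contains an odd cycle. By Lemma~\ref{lem:cut}, we can then take the triangle on the three middle teams, and the double edges $\{i,N+1-i\}$ on the other teams. In all cases the two associations receive the same cycle lengths. Interleaving each cycle with one from the other association gives the draw.
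\end{proof}

\subsection{Connectivity}\label{sec:conn}
A connected draw is a single cycle. Its pair graph is a Hamiltonian cycle if $n$ is odd, and consists of two cycles of length $n/2$ if $n$ is even. The main difficulty is to choose the teams of these two cycles.

\begin{theorem}\label{thm:conn}
For $k=2$, $c\in\{2,n\}$ and $p\in\{1,2\}$, the connected version of \textsc{Bandwidth-iRR} can be solved in polynomial time.
\end{theorem}
\begin{proof}
We may assume that $n>8$. By Lemma~\ref{lem:cut}, if a cycle fits an interval, then so does the pendulum on its teams. By Lemma~\ref{lem:bip}, if a cycle alternating between the pots fits an interval, then so does the \emph{zigzag} on its teams. This is the cycle with edges $a_1b_1$, $a_hb_h$, and $a_{i+1}b_i$, $a_ib_{i+1}$ for $i<h$. These facts settle the base case for odd $n$. They also settle $c=2$, where each association forms one cycle.

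Let $c=n$, $p=2$ and $n=4h$. Both components of the pair graph have $2h$ teams. By Lemma~\ref{lem:bip}, the edges $a_{i+1}b_i$ and $a_ib_{i+1}$ fit for all $i\ne h$. So the zigzags on the indices $1,\dots,h$ and $h+1,\dots,2h$ are optimal.

There remains the base case with $n=2h$. Number the teams by strength, and try all $O(n^4)$ intervals $[L,U]$ whose ends are sums of two strengths. We must decide whether there is a set $A$ of $h$ teams such that the pendulums on $A$ and on $T\setminus A$ both fit. We express this as an instance of 2-SAT.

For $1\le i\le t\le n$, let the variable $y_{t,i}$ mean that $|A\cap\{1,\dots,t\}|\ge i$. For $0\le t\le n$, read $y_{t,i}$ as true if $i\le0$ and as false if $i>t$. The assignments that satisfy
\[
y_{t,i+1}\Rightarrow y_{t,i},\qquad y_{t,i}\Rightarrow y_{t+1,i},\qquad y_{t+1,i+1}\Rightarrow y_{t,i},\qquad y_{n,h},\qquad \neg y_{n,h+1}
\]
correspond exactly to the sets $A$ of size $h$. Fix one of the two parts, and let $\pi_i$ be its $i$-th team. The statement $\pi_i\le t$ is a literal: it is $y_{t,i}$ for the part $A$, and $\neg y_{t,t-i+1}$ for the part $T\setminus A$. For both parts, every edge $ij$ of the pendulum on $\{1,\dots,h\}$, and all $t,u\in\{1,\dots,n\}$, add the clause
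\begin{align*}
(\pi_i\le t-1)\vee(\pi_j\le u-1)&\qquad\text{if }s_t+s_u>U,\\
\neg(\pi_i\le t)\vee\neg(\pi_j\le u)&\qquad\text{if }s_t+s_u<L.
\end{align*}
As the strengths are sorted, these clauses hold if and only if both pendulums fit. Since 2-SAT is solvable in polynomial time, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:easy}
For $r\le2$, \textsc{Bandwidth-iRR} and its connected version can be solved in polynomial time.
\end{corollary}
\begin{proof}
The case $k=2$ is done, and for $k\in\{1,N-1,N\}$ all draws have the same bandwidth. Let $k=N-2$.

If $c=n$, the pairs that do not meet form a perfect matching, which joins the two pots if $p=2$. The value $w(v)$ is the total strength of $T$ minus that of the pair containing $v$. So the matching in Lemma~\ref{lem:cut}(a) or Lemma~\ref{lem:bip} is optimal.

If $c=2$, the pairs from different associations that do not meet form a draw with two opponents, with values $w'$, say. Then $w(v)$ is the total strength of the other association minus $w'(v)$. So the second statement of Theorem~\ref{thm:ext} gives an optimal draw.

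Finally, let $N>4$. Then every draw with $k\ge N-2$ is connected, because $k>N/2$, and no draw with $k=1$ is connected.
\end{proof}

\section{The complexity of \textsc{Decision-iRR} with at least three opponents}\label{sec:three}
We now show that all remaining formats are hard, so assume that $r\ge3$. Section~\ref{sec:hardn} treats $c=n$, and Section~\ref{sec:hard2} adds the case $c=2$. We use two problems from \citet{GJ}. The first is strongly NP-complete and the second is NP-complete.
\begin{description}
\item[\textsc{Numerical 3-Dimensional Matching} (N3DM):] given positive integers $x_i,y_i,z_i<B$ for $1\le i\le m$, with total $mB$, can they be split into $m$ triples $(x_i,y_j,z_l)$ of sum $B$?
\item[\textsc{Partition}:] given positive integers $a_1,\dots,a_m$ with total $2B$, is there a subset of sum $B$?
\end{description}

\subsection{When all matches are allowed}\label{sec:hardn}
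In our instances the strengths add up to $0$. The values $w(v)$ then add up to $0$ as well, so a draw is fair if and only if they all vanish. This allows us to use integer vectors as strengths. If all entries are at most $W$ in absolute value, we replace $(v_1,v_2,\dots)$ by $\sum_j v_j(nW+1)^{j-1}$. A set of teams has sum zero after this replacement if and only if it had sum zero before.

Given a draw, let $R(v)$ be the set of opponents of $v$ if $k\le n/2$, and its complement in $T$ otherwise.

\begin{observation}\label{obs:R}
Each set $R(v)$ has $r/p$ teams in every pot, and $u\in R(v)$ if and only if $v\in R(u)$. The draw is fair if and only if every $R(v)$ has sum zero.
\end{observation}

Two teams are \emph{alike} if they have the same strength and pot, and, when $c=2$, the same association. Two matches are alike if they can be written as $uv$ and $u'v'$ with $u,u'$ alike and $v,v'$ alike. Two components of a draw are \emph{linked} if they contain alike matches.

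\begin{lemma}\label{lem:merge}
Suppose that a fair draw has no bridge, and that any two of its components are joined by a chain of linked components. Then a connected fair draw exists.
\end{lemma}
\begin{proof}
Take alike matches $uv$ and $u'v'$ in different components, and replace them by $uv'$ and $u'v$. This gives a fair draw. As neither old match was a bridge, the two components merge, and the new matches lie on a cycle. A cycle that used $uv$ or $u'v'$ can be rerouted through the other component, so no bridge appears. The new matches are alike to the old ones, so all links survive. Now repeat.
\end{proof}

Our first reduction applies when $r$ is small compared to $n$. Since $r$ need not divide $n$, we pad the instance with teams of strength $0$. We use many copies of the N3DM instance, so that the padding cannot interfere with all of them.

\begin{lemma}\label{lem:small}
Given an instance of N3DM and a format with $c=n$, $r\ge3$ and $n\ge72m^2r$, we can construct in polynomial time an instance of that format with the following properties. It has a connected fair draw if the N3DM instance is solvable, and no fair draw otherwise. Its strengths are bounded by a polynomial in $n$ and $B$.
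\end{lemma}
\begin{proof}
Let $C=\lfloor(n-4r)/(4mr)\rfloor$. Then $C\ge18m-1>8(m+1)$. For $1\le\ell\le C$ and $1\le i\le m$, define
\begin{align*}
\xi_{\ell i}&=(r-1,-1,-1,-\ell,-\ell,x_i-B), & \eta_{\ell i}&=(-1,1,0,\ell,0,y_i),\\
\xi'_{\ell i}&=(-1,1,1,\ell,\ell,B-x_i), & \zeta_{\ell i}&=(-1,0,1,0,\ell,z_i),\\
\delta&=(r-1,0,0,0,0,0), & f&=(-1,0,0,0,0,0).
\end{align*}
We create teams in rows of length $r$, where column $j$ belongs to pot $j$ modulo $p$. The rows have four types:
\begin{align*}
\text{I: }&(\xi_{\ell i},\eta_{\ell i},\zeta_{\ell i},f,\dots,f), & \text{II: }&(\xi_{\ell i},\xi'_{\ell i},f,\dots,f),\\
\text{III: }&(\delta,f,\dots,f), & \text{IV: }&(0,-f,f,0,\dots,0).
\end{align*}
For each pair $(\ell,i)$, take one row of type I, one of type II and two of type III. Add two rows of type IV. The remaining $n'=n-4mrC-2r\ge2r$ teams are \emph{spare}. They have strength $0$ and are spread evenly over the pots. The total strength is $0$, and $n'\equiv n\pmod{2p}$.

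Suppose that the N3DM instance is solvable. For each $\ell$, permute the $\eta$-teams and the $\zeta$-teams within their columns so that all rows have sum zero.

If $k>n/2$, put a draw with $n'-r$ opponents on the spare teams; this format is admissible. Let every other pair of teams meet, except for pairs in the same row. Each $R(v)$ is a row or a set of spare teams, so this is a fair draw. It is connected because $k>n/2$.

If $k=r$, put a bridgeless draw with $k$ opponents on the spare teams. Pair each row of type I or II with a row of type III, and pair the two rows of type IV. Join paired rows by $K_{k,k}$, and call the resulting components blocks of type I, II and IV. This is a fair draw without bridges, and it has the following links.
\begin{itemize}
\item The blocks of types I and II for $(\ell,i)$ both contain a match between $\xi_{\ell i}$ and $\delta$.
\item Every block of type II or IV contains a match between two $f$-teams of column $3$.
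\item The block of type IV and every component of spare teams contain a match between two teams of strength $0$ in pot $1$.
\end{itemize}
Lemma~\ref{lem:merge} gives a connected fair draw.

Conversely, suppose that a fair draw exists. Call a team a \emph{leader} if its first coordinate is $r-1$, and \emph{neutral} if its first coordinate is $0$ or $1$. All other teams have first coordinate $-1$. There are at most $n-4mrC<4r(m+1)$ neutral teams. Consider a set $R(v)$. If it contains a leader, then all its other members have first coordinate $-1$. If it does not, then $1$ and $-1$ occur equally often as first coordinates, so at least $r/2$ of its members are neutral.

The sets $R(v)$ of the leaders are pairwise disjoint. Indeed, if $u$ were in two of them, then $R(u)$ would contain two leaders. Call a leader $v$ \emph{lonely} if $R(v)$ contains no leader. Counting neutral teams shows that fewer than $8(m+1)$ leaders are lonely. Hence there is an $\ell$ for which none of the $2m$ teams with strengths $\xi_{\ell i}$ is lonely. Each such team $v$ has a leader $v'$ in $R(v)$, and so $v\in R(v')$. These $2m$ teams thus lie in $2m$ disjoint sets of size $r$ and sum zero.

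Take one of these sets, with leader $\xi_{\ell i}$. By coordinates $2$ and $3$, it contains, besides $f$-teams, either one $\xi'$-team, or one $\eta$-team and one $\zeta$-team. By coordinates $4$ and $5$, these have the same index $\ell$. By coordinate $6$, in the first case the $\xi'$-team represents the same value $x_i$, and in the second case we get a triple with $x_i+y_j+z_l=B$.

A value that occurs $\mu$ times among the $x_i$ is represented by $2\mu$ of these leaders, but by only $\mu$ of the $\xi'$-teams with index $\ell$. So it occurs in at least $\mu$ triples. Choosing $\mu$ triples for each value solves the N3DM instance.
\end{proof}

The second reduction applies when $r$ is large. It uses a set of teams that splits into small parts of sum zero in a yes-instance, and has no nontrivial part of sum zero in a no-instance. We need the following result of \citet[Theorem~6]{ZZ}. A sequence of $\nu$ positive integers with even sum, maximum $a$ and minimum $b$ is the degree sequence of a simple graph if
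\begin{equation}\label{eq:zz}
\nu\ge\frac{(a+b+1)^2}{4b}.
\end{equation}

\begin{lemma}\label{lem:large}
Take an instance of \textsc{Partition}, let $M=m+2$, and take a format with $c=n$ such that $p>M$ or $r/p\ge12M^2$. We can construct in polynomial time an instance of that format which has a connected fair draw if the \textsc{Partition} instance is solvable, and no fair draw otherwise.
\end{lemma}
\begin{proof}
For $q\ge2$, let $e_i,e'_i$ ($i\in\mathbb Z_q$) be $2q$ distinct unit vectors. The \emph{ring} of length $q$ consists of the teams $(i,j)$ with $i\in\mathbb Z_q$ and $1\le j\le M$. Their strengths are
\[
s_{(i,j)}=a_je_i\ \ (j\le m),\qquad s_{(i,m+1)}=-Be_i+e'_i,\qquad s_{(i,m+2)}=-Be_i-e'_{i+1}.
\]
The ring has sum zero. All teams outside it get strength $0$.

Suppose that there is no solution, and let $Y$ be a subset of the ring with sum zero. By coordinate $e_i$, the set $Y$ cannot contain exactly one of $(i,m+1)$ and $(i,m+2)$. As the $a_j$ are positive, it then contains all or none of the teams with first index $i$. By coordinate $e'_i$, it makes the same choice for $i-1$ and $i$. So $Y$ is empty or the whole ring. Every team lies in some $R(v)$. Hence a fair draw can only exist if some $R(v)$ contains the whole ring.

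Suppose instead that $\sum_{j\in J}a_j=B$ for some $J\subseteq\{1,\dots,m\}$. Let \emph{group} $i$ consist of the teams $(i,j)$ with $j\in J\cup\{m+1\}$, and the teams $(i-1,j)$ for all other $j$. The $q$ groups partition the ring. Each has sum zero and contains one team for each $j$.

\emph{Case (i): $p>M$.} Take $q=n/p$ and put team $(i,j)$ in pot $j$. No $R(v)$ contains the whole ring, as $r/p<q$. In a yes-instance, extend each group by one team from each of the pots $M+1,\dots,p$. Use the extended groups as the vertices in a blow-up. This is a fair draw without bridges. Every component contains a match within pot $p$, where all strengths are $0$. So Lemma~\ref{lem:merge} applies.

\emph{Case (ii): $r/p\ge12M^2$.} Write $n_1=n/p$, $k_1=k/p$, $r_1=r/p$ and $\rho=k/n$. Let $q$ be the least even integer with $qM>r_1$. Then $qM\le r_1+2M\le2n_1/3$. Put the ring in pot $1$, together with a set $Z$ of $\nu=n_1-qM$ other teams. No $R(v)$ contains the whole ring, as $qM>r_1$. Note that
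\[
qM\le2\nu\qquad\text{and}\qquad\min\{\rho,1-\rho\}\,\nu\ge r_1/3\ge4M^2.
\]

In a yes-instance, we construct a connected $k_1$-regular graph on pot $1$ in which every neighborhood consists of whole groups and teams of $Z$. Its blow-up is a connected fair draw.

Let $d=\lfloor\rho q\rfloor<q$. As $q$ is even, there is a $d$-regular graph on the groups. Join adjacent groups completely. Each ring team now lacks $\lambda=k_1-dM$ neighbors. Since $k_1=\rho\nu+\rho qM$, we have $\rho\nu\le\lambda<\rho\nu+M\le\nu$. Go cyclically through $Z$, joining each group completely to the next $\lambda$ teams. Every team of $Z$ is joined to $\lfloor q\lambda/\nu\rfloor$ or $\lceil q\lambda/\nu\rceil$ groups, and
\[
\rho qM\le Mq\lambda/\nu\le\rho qM+2M.
\]
Call the number of neighbors that a team of $Z$ still lacks its \emph{deficit}. The deficits lie in $[\rho\nu-3M,\rho\nu+M]$ and differ by at most $M$. Their sum is even, because $n_1k_1$ is even. The least deficit $b$ satisfies $M^2\le b\le\nu-M-2$, so
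\[
\frac{(2b+M+1)^2}{4b}=b+M+1+\frac{(M+1)^2}{4b}\le b+M+2\le\nu.
\]
By \eqref{eq:zz}, the deficits are the degrees of a simple graph on $Z$.

Each component of this graph has a cycle, since $b\ge2$. While there are two components, take an edge on a cycle in each and exchange their ends. This merges the components and preserves all degrees. So we can make the graph on $Z$ connected. As $\lambda>0$, the graph on pot $1$ is then connected too.
\end{proof}

\subsection{The extended case}\label{sec:hard2}
\begin{lemma}\label{lem:assoc}
Lemmas~\ref{lem:small} and~\ref{lem:large} also hold for $c=2$, with the condition $N\ge72m^2r$ in the former.
\end{lemma}
\begin{proof}
Give each association a copy of the instance constructed for $N$ teams. The definition of that instance does not use the parity of $(N/p)(k/p)$. Let $R(v)$ be the set of opponents of $v$ if $k\le N/2$, and its complement in the other association otherwise. Observation~\ref{obs:R} remains true.

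For no-instances, the argument of Lemma~\ref{lem:large} is unchanged. In Lemma~\ref{lem:small}, we bound the number of lonely leaders in the first association by counting neutral teams in the second. The other leaders of the first association lie in the disjoint sets $R(v')$ of leaders of the second, and we finish as before.

For yes-instances, take the graph $H$ on $N$ teams as constructed before Lemma~\ref{lem:merge} is applied, but now allow loops. A loop makes a team its own neighbor once. In a blow-up, a loop joins the $p$ corresponding teams to each other and to themselves. Loops remove both uses of the parity condition:
\begin{itemize}
\item A $d$-regular graph on $h>d$ vertices always exists: join $i,j\in\mathbb Z_h$ when $i+j\in\{1,\dots,d\}$.
\item If the deficits have odd sum, put a loop at a team of largest deficit. The remaining deficits still differ by at most $M$, and $M^2\le b\le\nu-M-2$ still holds.
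\end{itemize}
Let the copy of $u$ in the first association play the copy of $v$ in the second whenever $uv$ is an edge of $H$. This is a fair draw. It has no bridge, being regular and bipartite of degree at least $3$. If $k>N/2$, it is connected.

Otherwise we check the links. Every component of the draw lies over a component of $H$, and contains a copy of each edge of that component. A component over a block of type I is linked to the component over the corresponding block of type II that has $\xi_{\ell i}$ in the same association. All other links in Lemma~\ref{lem:small} and in case (i) use edges whose two ends have the same strength and pot. All copies of such an edge are alike, so these links persist. In case (ii), $H$ is connected and has such an edge inside $Z$. Thus Lemma~\ref{lem:merge} applies in every case.
\end{proof}

We can now state the hard side of the dichotomy.

\begin{theorem}\label{thm:hard}
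There is a polynomial $P$ with the following property. Let $\mathcal I$ be an instance of N3DM, and take any admissible format with $c\in\{2,n\}$, $r\ge3$ and $n\ge P(|\mathcal I|)$. In time polynomial in $n$, we can construct an instance of that format which has a connected fair draw if $\mathcal I$ is solvable, and no fair draw otherwise.
\end{theorem}
\begin{proof}
Let $\mathcal I$ ask for $m$ triples. Transform it in polynomial time into an equivalent instance of \textsc{Partition}, with $M-2$ numbers, say. Choose $P$ so that $N\ge864m^2M^3$. If $p>M$ or $r/p\ge12M^2$, use Lemma~\ref{lem:large}. Otherwise $r<12M^3$, so $N\ge72m^2r$, and we use Lemma~\ref{lem:small}. For $c=2$, use their versions in Lemma~\ref{lem:assoc}.
\end{proof}

Call a family of admissible formats \emph{efficiently constructible} if, for each $t$, a member with $t\le n\le t^{O(1)}$ can be found in time polynomial in $t$ (for $t\ge2$).

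\begin{corollary}\label{cor:hard}
On every efficiently constructible family with $r\ge3$, \textsc{Decision-iRR} and its connected version are NP-complete. Unless $\mathrm P=\mathrm{NP}$, neither version of \textsc{Bandwidth-iRR} can be approximated on such a family within any factor in polynomial time. If moreover $r\le n^{1-\varepsilon}$ throughout the family, for a fixed $\varepsilon>0$, then both decision problems are strongly NP-complete.
\end{corollary}
\begin{proof}
A draw is a certificate, so both problems are in NP. Hardness follows from Theorem~\ref{thm:hard}. A multiplicative approximation must return a fair draw whenever there is one. For the last claim, choose $n$ with $n^{\varepsilon}\ge144m^2$. Then $N\ge72m^2r$, so the construction of Lemma~\ref{lem:small} applies, and its strengths are polynomially bounded.
\end{proof}

\section{Computing draws: a sharp bound and an approximation scheme}\label{sec:computing}
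In this section $c=n$, the number $k$ is part of the input, and $\Delta=\max_v s_v-\min_v s_v$. Section~\ref{sec:bound} determines the bandwidth that can always be achieved. Section~\ref{sec:approx} uses this to approximate the optimum.

\subsection{The worst-case bandwidth}\label{sec:bound}
Let $g=\gcd(n,k)$. Put $\theta=2$ if $n/g$ and $k/g$ are both odd, and $\theta=1$ otherwise.

\begin{theorem}\label{thm:bound}
For every admissible format with $c=n$ and strength-based pots, there is an explicit draw, depending only on the ranking, with bandwidth at most $\theta\Delta/k$. For every such format and every positive integer $\Delta$, there are strengths for which no draw does better.
\end{theorem}
\begin{proof}
Number the teams $1,\dots,n$ by strength, so that the pots are consecutive. Round each point $(t+\frac12)n/k$, $t\in\mathbb Z$, to the nearest integer, breaking ties towards the even integer. Let $S$ be the resulting set. Since $n/k>1$, different points give different integers, and $0\notin S$. Also $S=-S$.

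A tie means that $(2t+1)n/k$ is an odd integer, which forces $\theta=2$. In that case $n/p$ and $k/p$ have the same parity, so both are even by admissibility. With or without ties, increasing $t$ by $k/p$ therefore increases the rounded value by $n/p$. So $S$ has period $n/p$, with $k/p$ elements in each period. Letting $u$ play $v$ when $u-v\in S$ thus defines a draw.

Let $d_\ell(v)$ be the number of opponents of $v$ among the $\ell$ strongest teams. This is the number of elements of $S$ among $\ell$ consecutive integers. Consider the interval of length $\ell$ with half-integer ends that surrounds these integers. All points in its interior are counted, and no points outside its closure are. With $x=\ell k/n$, this gives $\lceil x\rceil-1\le d_\ell(v)\le\lfloor x\rfloor+1$. If there are no ties, then no point is an end of the interval, and $d_\ell(v)\in\{\lfloor x\rfloor,\lceil x\rceil\}$. Hence $d_\ell(u)-d_\ell(v)\le\theta$ for all $u$ and $v$. From
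\[
w(v)=ks_1+\sum_{\ell=1}^{n-1}(s_{n-\ell+1}-s_{n-\ell})\,d_\ell(v)
\]
we obtain $w(u)-w(v)\le\theta\Delta$.

For the lower bound with $\theta=1$, give one team strength $\Delta$ and all others strength $0$. This team has $w=0$, while its opponents have $w=\Delta$.

For $\theta=2$, both $n$ and $k$ are even, so $n/g<n$. Give $n/g$ teams strength $\Delta$ and all others strength $0$. In any draw, the average number of strong opponents is the integer $k/g$. Not every team has exactly this many, since the strong teams would then induce a regular graph of odd degree and odd order. So some team has at least $k/g+1$ strong opponents, and some team has at most $k/g-1$.
\end{proof}

\subsection{Approximating the minimum bandwidth}\label{sec:approx}
\begin{theorem}\label{thm:few}
If $c=n$ and there are $t$ classes of alike teams, then \textsc{Bandwidth-iRR} can be solved with $n^{O(t^22^t)}$ operations, for every $k$.
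\end{theorem}
\begin{proof}
The \emph{profile} $d(v)\in\mathbb Z^t$ of a team lists its number of opponents in each class. It determines $w(v)$, and the number of opponents in each pot, linearly. Among the optimal draws, take one that minimizes $\sum_v\|d(v)\|^2$.

Suppose that alike teams $u$ and $v$ have different profiles that are congruent modulo $2$. If $d_j(u)-d_j(v)=2e>0$, then at least $2e$ teams of class $j$, other than $u$ and $v$, play $u$ but not $v$. Let $e$ of them play $v$ instead. Do this for every class $j$, exchanging the roles of $u$ and $v$ when the difference is negative. Both teams now have profile $(d(u)+d(v))/2$, and no other profile has changed. We obtain a draw whose bandwidth is no larger and whose sum of squares is smaller, a contradiction.

So some optimal draw uses at most $2^t$ profiles in each class. Enumerate these profiles and their multiplicities, in $n^{O(t^22^t)}$ ways, keeping only profiles with $k/p$ opponents in each pot. Realizing a choice amounts to independent degree sequence problems: one for a simple graph in each class, and one for a bipartite graph between each two classes. These are solved in polynomial time by the Havel--Hakimi and Gale--Ryser algorithms. Return the best draw found.
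\end{proof}

\begin{corollary}\label{cor:ptas}
Let $c=n$ and let the pots be strength-based. For each fixed $\varepsilon>0$, a draw whose bandwidth exceeds the minimum by at most $\varepsilon\Delta$ can be found in polynomial time. Unless $\mathrm P=\mathrm{NP}$, the time cannot also be polynomial in $1/\varepsilon$.
\end{corollary}
\begin{proof}
If $k\ge2/\varepsilon$ or $\Delta=0$, use Theorem~\ref{thm:bound}. Otherwise $p\le k<2/\varepsilon$. Shift the strengths into $[0,\Delta]$ and round them down to multiples of $\varepsilon\Delta/2$. Every average opponent strength decreases by an amount in $[0,\varepsilon\Delta/2]$, so every bandwidth changes by at most $\varepsilon\Delta/2$. There are now $O(1/\varepsilon^2)$ classes, and Theorem~\ref{thm:few} gives the required draw.

With integer strengths, a positive bandwidth is at least $1/k$. So the choice $\varepsilon=1/(2k\Delta)$ decides whether a fair draw exists. The second claim now follows from strong NP-completeness for $k=3$ and $p=1$.
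\end{proof}

\section{Conclusion and managerial implications}\label{sec:conclusion}
For $c\in\{2,n\}$, the single number $r$ decides whether a fairest draw can be found efficiently, assuming $\mathrm P\ne\mathrm{NP}$. Neither pots nor connectivity move the boundary between $r=2$ and $r=3$. In particular, playing many matches does not make the problem easy: it remains hard when every team skips only two of the other teams.

An organizer who can allow all matches, and who uses strength-based pots, can nevertheless guarantee a small bandwidth from the ranking alone. The guarantee is $\Delta/8$ for $36$ teams with $8$ matches each, and $\Delta/12$ for $18$ teams with $12$ matches each. No rule can guarantee less. This guarantee does not cover association constraints, and the draw that attains it need not be connected. We leave open the corresponding sharp bounds, as well as the complexity for $k=2$ with an arbitrary number of associations.

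\end{document}
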